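# Design-Based Inference for Realized Impulse Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A realized impulse response is the effect of changing one date's shock on the outcome $h$ periods later, with every other shock kept at its historical value. This paper determines how precisely its average over $T$ dates can be learned when shocks are randomized and their propagation is unrestricted. With binary shocks, the minimax mean squared error is of order $\min\{1,(h+1)/T\}$ at every nondegenerate distribution of the data, even if that distribution is known. Conventional HAC intervals can therefore undercover severely, and no test can detect when they do. For stationary and Gaussian unit-root disturbances, the paper finds the exact constant and the shortest valid confidence interval as $h\to\infty$ with $h=o(T)$. The constant is given by a countermonotone coupling for independent disturbances and by a semidefinite program for stationary Gaussian ones. A standard error built from the usual robust and Newey–West estimates is valid without stationarity or mixing and permits adjustment for lagged outcomes. It is optimal in the leading cases.

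**Keywords:** Design-based inference; Local projections; HAC standard errors; Interference; Minimax bounds.

**JEL codes:** C12, C14, C22, C32.

## 1 Introduction

Consider an economist who wants to know what the monetary surprises of some past period did. For one surprise, the answer compares the outcome that followed with the outcome that would have followed had that surprise alone been different. Earlier and later shocks stay as they were. The average of these comparisons over the period is the *average realized impulse response*, denoted $\bar\tau$. It is the direct time-series counterpart of the sample average treatment effect.

Glinnan (2026) motivates design-based time-series inference with this quantity. His Lemma 1 obtains Neyman's variance formula for it by treating each date's pair of potential outcomes as constants. In a dynamic economy those pairs depend on the other shocks, which are random too. His general theory accordingly concerns a different estimand, which also averages over the other shocks, and shows under weak dependence that HAC inference is conservative for it. This leaves open what randomization reveals about $\bar\tau$ itself.

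The first contribution of this paper is to answer that question. Let $R_{T,h}(P)$ be the smallest mean squared error that can be guaranteed over all economies generating data with law $P$. For binary shocks, Theorem 2 shows in finite samples that the effective sample size is $T/(h+1)$ at every nondegenerate $P$. For stationary disturbances with variance $\sigma^2$, Theorem 3 gives the exact constant,

$$R_{T,h}(P)\sim\frac{hK}{4T},\qquad 0<K\le\sigma^2 ,$$

whereas HAC reports $\sigma^2/T$. Randomization fixes the distribution of each missing counterfactual, but it allows $h+1$ consecutive counterfactuals to move together without leaving any trace in the data.

The second contribution is valid and optimal inference. Theorem 1 replaces Neyman's formula by an inequality that holds in every economy. Effect heterogeneity, which lowers Neyman's variance, can raise this one in proportion to $h$. Theorem 4 turns the inequality into confidence intervals for any $h=o(T)$. Theorem 5 determines the length of the shortest valid interval among all procedures.

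Section 2 gives an example and Section 3 discusses earlier work. Section 4 states the results on estimation, Section 5 those on intervals, and Section 6 treats covariate adjustment. Proofs are in the appendix.

## 2 Motivation

Let the shocks $W_t$ be independent fair signs, called *binary* shocks below. Let $y_t(w_{1:t})$ be fixed potential outcomes. The realized response per unit of shock is

$$\tau_t=\tfrac12\big\{y_{t+h}(W_{1:t-1},1,W_{t+1:t+h})-y_{t+h}(W_{1:t-1},-1,W_{t+1:t+h})\big\},$$

and $\bar\tau=T^{-1}\sum_{t\le T}\tau_t$. The long-difference local projection $\hat\tau$ averages $g_t=W_t(y_{t+h}-y_{t-1})$. If the potential outcomes in $g_t$ did not depend on other shocks, the errors $g_t-\tau_t$ would be independent. The variance of $\sqrt T(\hat\tau-\bar\tau)$ would then be the *Neyman variance* $T^{-1}\sum_t\mathbb E(g_t-\tau_t)^2$.

Now suppose the economy is hit at each date by two fixed disturbances, the real and imaginary parts of $\zeta_r$. Recent policy determines its exposure to each:

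$$y_r=y_{r-1}+\eta_r,\qquad \eta_r(w)=\operatorname{Re}\Big\{\zeta_r\exp\Big(\mathrm i\kappa\sum_{s=\max(1,r-h)}^{r}w_s\Big)\Big\}. \tag{1}$$

**Proposition 1.** *Fix $h$ and $\kappa\in(0,\pi/2)$, and put $\rho=\sin^2\kappa$. Draw the $\zeta_r$ independently from a rotation-invariant law with $\mathbb E|\zeta_r|^2=2$ and finite fourth moment, and hold them fixed. For almost every draw, the HAC limit is $h+1$ and the Neyman variance tends to $(h+1)(1-\rho)$, but*

$$\sqrt T(\hat\tau-\bar\tau)\Rightarrow\mathcal N\big(0,\ (h+1)(1-\rho)(1+h\rho)\big).$$

Here $\rho$ is the share of the variance of $g_t$ due to effect heterogeneity. The factor $1+h\rho$ has the form of Kish's (1965) design effect for clusters of size $h+1$. At $h=18$, a nominal 95% interval based on the HAC limit has limiting coverage 0.78 when $\rho=0.1$ and 0.62 when $\rho=0.5$.

The moment in this example depends on a finite window of shocks, so weak dependence does not remove the problem. Nor do the data reveal it. Averaging over $\zeta$, the outcome is the same random walk, independent of the shocks, for every $\rho$.

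## 3 Related literature

One strand of related work is design-based inference for time series. Rambachan and Shephard (2019) define the realized effect and relate familiar estimands to its expectations. Bojinov and Shephard (2019) hold earlier assignments at their observed values and average over later ones. Lin and Ding (2025), Glinnan (2026), Park and Wager (2026), and Ge and Liu (2026) study estimands that do not depend on the realized assignments. The results here do not contradict theirs, because the estimand differs.

A second strand is inference under interference. In a cross section, $\bar\tau$ is the assignment-conditional average effect of Sävje, Aronow and Hudgens (2021). They focus on its expectation, prove consistency under limited interference, and propose inflating variance estimators by a measure of interference. Basse and Airoldi (2018) give impossibility results under arbitrary interference. The lower bounds below hold separately at each distribution of the data, including distributions that show no dependence at all, and they have sharp constants.

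A third strand concerns sharp versions of the variance bound of Neyman (1923). Aronow, Green and Lee (2014) show that, without interference, the worst case couples the two potential outcomes comonotonically. At long horizons the relevant coupling is among the counterfactuals of different dates.

Finally, several tools are standard. Splitting multi-step errors into martingale subsequences yields the rate $\sqrt{h/T}$, as in Vovk (2025), and that crude upper bound is not new. The proofs also use the quantile construction of Rosenblatt (1952), the transport duality of Kellerer (1984), and the eigenbasis of the Pauli $Y$ operators. Correlation matrices of sign vectors form the cut polytope (Deza and Laurent, 1997). The factor $2/\pi$ below comes from the Gaussian rounding argument familiar from Nesterov (1998).

## 4 Setup and main results

### 4.1 Estimand and interpretation

**Assumption 1.** *The shocks $W_1,\dots,W_{T+h}$ are independent with mean zero and variance one. The environment is a fixed collection of measurable maps $Y_t(w_{1:t})\in\mathbb R^d$, whose first coordinate is the outcome $y_t$. The data are $(W_t,Y_t(W_{1:t}))_{t\le T+h}$.*

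This assumption is maintained throughout. It restricts propagation only by excluding dependence on future shocks. Write $W_{-t}$ for all shocks except $W_t$, and define

$$\tau_t=\mathbb E[W_ty_{t+h}\mid W_{-t}],\qquad \bar\tau=\frac1T\sum_{t=1}^T\tau_t .$$

For binary shocks this is the definition in Section 2. In general, $\tau_t$ is the least-squares slope of the potential outcome in the date-$t$ shock, with all other shocks at their realized values. For a sign vector $w$, let $w^{(t)}$ denote $w$ with coordinate $t$ reversed.

The estimator may use a working model $f_t+b_tW_t$ for $y_{t+h}$. Here $f_t$ and $b_t$ are any functions of $Y_{1:t-1}$ and the shocks $W_s$ with $s\le t+h$, $s\ne t$. Put

$$u_t=y_{t+h}-f_t-b_tW_t,\qquad g_t=W_tu_t,\qquad \hat\tau=\frac1T\sum_{t=1}^T(b_t+g_t),$$

and assume $\mathbb Eg_t^2<\infty$. The Newey–West (1987) estimator with integer bandwidth $m$ is

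$$\hat\Omega_m=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}m\Big)_+g_sg_t .$$

In particular, $\hat\Omega_1$ is the heteroskedasticity-robust estimator.

### 4.2 A design inequality

Let $\rho=\sum_t\mathbb E(\tau_t-b_t)^2/\sum_t\mathbb Eg_t^2\in[0,1]$ be the heterogeneity share, with $0/0=0$. The Neyman variance is $(1-\rho)\mathbb E\hat\Omega_1$.

**Theorem 1.** *In every environment, for all $T$, $h$ and $m\ge1$,*

$$\|\hat\tau-\bar\tau\|_2\le\sqrt{\frac{h+m}T}\left\{\sqrt{\rho(1-\rho)\,\mathbb E\hat\Omega_1}+(1-\rho)\sqrt{\mathbb E\hat\Omega_m/m}\right\}, \tag{2}$$

$$\|\hat\tau-\bar\tau\|_2\le\frac12\sqrt{\frac{h+m}T}\left\{\sqrt{\mathbb E\hat\Omega_1}+\sqrt{\mathbb E\hat\Omega_m/m}\right\}. \tag{3}$$

When $1\ll m\ll h$ and $\hat\Omega_m$ is comparable to $\hat\Omega_1$, the first term dominates. Proposition 1 shows that the leading term of (2) is attained for every $\rho\in(0,1)$. Bound (3) involves only expectations of observable quantities.

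### 4.3 A lower bound at every distribution of the data

One might hope to do better when the data look well behaved. To examine this, draw the environment from a distribution $Q$, independently of the shocks. Let $\mathcal Q(P)$ be the set of $Q$ under which the data have law $P$, and define

$$R_{T,h}(P)=\inf_{\tilde\tau}\ \sup_{Q\in\mathcal Q(P)}\mathbb E_Q(\tilde\tau-\bar\tau)^2 .$$

The infimum is over all estimators, which may depend on $P$. The risk is an average of design mean squared errors, so a lower bound on it is met in some fixed environment.

Let $\Delta_t=\mathbb E_P|y_t-y_t'|$, where $y_t'$ is a conditionally independent copy of $y_t$ given $(W_{1:t},Y_{1:t-1})$. This measures one-step unpredictability. Put $\bar\Delta=T^{-1}\sum_{t\le T}\Delta_{t+h}$.

**Theorem 2.** *Let the shocks be binary. For all $T$ and $h$, and every $P$ with finite second moments and $\mathcal Q(P)\ne\emptyset$,*

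$$\frac{3\,\bar\Delta^2}{16\,\lceil T/(h+1)\rceil}\ \le\ R_{T,h}(P)\ \le\ \frac{h+1}{T^2}\sum_{t=1}^T\mathbb E_Py_{t+h}^2 .$$

The law may be nonlinear, nonstationary and non-Gaussian. If second moments are bounded and $\bar\Delta$ is bounded away from zero, mean-square consistent estimation is possible exactly when $h=o(T)$. The usual rate $T^{-1/2}$ is possible exactly when $h$ is bounded.

### 4.4 The exact constant

Consider laws $P$ under which

$$y_t=\mu_t(W_{1:t})+\xi_t ,$$

with arbitrary functions $\mu_t$. The disturbance is driven by i.i.d. random vectors $U_t$ that are independent of the shocks. The other coordinates of $Y_t$ are any functions of $W_{1:t}$ and $(U_s)_{s\le t}$. Two cases are covered.

- **(S) Stationary.** $\xi_t=G(U_t,U_{t-1},\dots)$ has mean zero, variance $\sigma^2>0$ and a finite fourth moment.
- **(I) Integrated.** $\xi_t=\sum_{j=0}^{t-1}\gamma_jU_{t-j}$, where $U_t\sim\mathcal N(0,1)$, $\gamma_0\ne0$ and $\gamma_j\to\gamma_\infty\ne0$.

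Case (S) includes stable VARs with an observed shock. These conditions describe only the law of the data. The economies in $\mathcal Q(P)$ remain unrestricted.

In case (S), call a family of random vectors $(X(w))_{w\in\{\pm1\}^m}$ an *$m$-coupling* if each $X(w)$ has the law of $(\xi_1,\dots,\xi_m)$. Define

$$K_m=\sup_X\ 2^{-m}\sum_w\mathbb E\Big(\frac1m\sum_{i=1}^mw_iX_i(w^{(i)})\Big)^2,\qquad K=\inf_mK_m . \tag{4}$$

Thus $K_m$ measures how strongly the counterfactuals of $m$ consecutive dates can move together. Set

$$V_h=hK/4\ \text{ in case (S)},\qquad V_h=h^2\gamma_\infty^2/4\ \text{ in case (I)}.$$

With binary shocks, $\mu_{t+h}$ has the form $f_t+b_tW_t$. The *working model for $P$* is $\mu_{t+h}$ in case (S). In case (I) it adds the forecast of $\xi_{t+h}$ from $\xi_{1:t-1}$, which leaves $u_t=\sum_{j\le h}\gamma_jU_{t+h-j}$.

**Theorem 3.** *Let the shocks be binary and let $P$ satisfy (S) or (I). If $h\to\infty$ and $h/T\to0$, then*

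$$R_{T,h}(P)=(1+o(1))\,V_h/T .$$

*The estimator $\hat\tau$ with the working model for $P$ attains this risk.*

The next result evaluates $K$.

**Proposition 2.** *In case (S), $K_m\to K$, and the following hold.*

*(i) $\frac14(\mathbb E|\xi_1-\xi_1'|)^2\le K\le\sigma^2$, where $\xi_1'$ is an independent copy of $\xi_1$.*

*(ii) If the $\xi_t$ are independent with quantile function $q$, then*

$$K=\frac14\int_0^1\{q(v)-q(1-v)\}^2\,dv .$$

*(iii) Let $\Sigma$ be the covariance matrix of $\xi_{1:m}$. Then*

$$K_m\le\frac1{m^2}\max\Big\{\sum_{a\in\{\pm1\}^m}a^\top\Sigma_aa\ :\ \Sigma_a\succeq0,\ \sum_a\Sigma_a=\Sigma\Big\}, \tag{5}$$

*with equality if $\xi$ is Gaussian.*

*(iv) If $\xi$ is Gaussian, then $K\ge2\sigma^2/\pi$. Moreover, $K=\sigma^2$ if and only if, for every $m$, $\Sigma/\sigma^2$ is the second-moment matrix of a random vector of signs.*

Hence $K=\sigma^2$ for symmetric independent disturbances. The same holds for a Gaussian AR(1), whose autocorrelations are those of a two-state Markov chain.

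In contrast, any three signs satisfy $a_1a_2+a_2a_3-a_1a_3\le1$. The corresponding inequality for autocorrelations fails when successive first differences of $\xi$ are positively correlated, and then $K<\sigma^2$. Observed serial dependence can therefore restrict the counterfactuals. For Gaussian data it lowers the risk by at most the factor $2/\pi$.

## 5 Calculating standard errors

Inequality (3) suggests the standard error

$$\widehat{\mathrm{se}}=\frac12\sqrt{\frac{h+m}T}\left\{\sqrt{\hat\Omega_1}+\sqrt{\hat\Omega_m/m}\right\}. \tag{6}$$

If the $g_t$ are uncorrelated, its population version is minimized at $m=h^{2/3}$, so $m=\max\{1,\lceil h^{2/3}\rceil\}$ is a natural default. At $h=0$, (6) is then the usual robust standard error.

Let $M=T(\hat\tau-\bar\tau)$ and $\mathbb E_s=\mathbb E[\,\cdot\mid W_{1:s}]$. Write $[M]=\sum_s(\mathbb E_sM-\mathbb E_{s-1}M)^2$ for the quadratic variation. The next two conditions concern a sequence of environments.

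**Assumption 2.** *$h=o(T)$, and $T^{-1}\sum_t\mathbb Eg_t^4=O(c_T^4)$ for constants $c_T>0$.*

**Assumption 3.** *$[M]/\{(h+1)Tc_T^2\}-v_T\to_p0$ for some constants $v_T$.*

The scale $c_T$ accommodates residual variances that grow with the horizon. Assumption 3 is the usual condition for a martingale central limit theorem. It involves counterfactuals, so part (b) below replaces it by a condition on the reported standard error.

**Theorem 4.** *Let Assumption 2 hold and $1\le m\le h+1$. Suppose $\hat s_T=\widehat{\mathrm{se}}/\{c_T\sqrt{(h+1)/T}\}$ is bounded away from zero in probability. Then*

$$\liminf_T\Pr\big(|\hat\tau-\bar\tau|\le z\,\widehat{\mathrm{se}}\big)\ge1-\alpha$$

*in either of the following cases.*

*(a) Assumption 3 holds and $z=z_{1-\alpha/2}$ is the normal critical value.*

*(b) $\hat s_T-s_T\to_p0$ for some constants $s_T$, and $z$ is the $1-\alpha$ quantile of $\sup_{v\le1}|B(v)|$ for a standard Brownian motion $B$.*

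At the 5% level the two critical values are 1.96 and 2.24.

For the optimality statement, fix $P$ and its working model. Take $c_T=1$ in case (S) and $c_T=\sqrt h$ in case (I). Call intervals $C_T$ *honest* if their limiting coverage of $\bar\tau$ is at least $1-\alpha$ along every sequence of fixed environments satisfying Assumptions 2 and 3. They may depend on the data in any way.

**Theorem 5.** *Under the conditions of Theorem 3, all honest intervals satisfy*

$$\liminf_T\ \frac{\mathbb E_P|C_T|}{\sqrt{V_h/T}}\ \ge\ 2z_{1-\alpha/2}.$$

*For every $\varepsilon>0$, there are honest intervals for which the limit superior of this ratio is at most $2z_{1-\alpha/2}+\varepsilon$.*

With the default bandwidth, (6) attains the bound in case (I) and whenever $K=\sigma^2$. For every Gaussian law in case (S), it is within a factor $\sqrt{\pi/2}\approx1.25$ of the bound. The appendix gives the correction to $\hat\Omega_1$ that closes the gap in general.

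A gap remains at finite horizons. Take a Gaussian random walk with $h=18$ and large $T$. By (A.5) below, every estimator has worst-case root mean squared error of at least $\sqrt{19}/2\approx2.2$ HAC standard errors. Formula (6) reports about 3.4.

## 6 Regression adjustment and extensions

The working model need not be correct for Theorems 1 and 4. It may contain lagged macroeconomic variables that respond to earlier shocks, with coefficients fitted by any method on data before date $t$. No long-run orthogonality condition is required.

Fitting the model costs nothing to first order if its moments $g_t$ and those of the working model for $P$, say $g_t^P$, satisfy $T^{-1}\sum_t\mathbb E_P(g_t-g_t^P)^2=o(c_T^2)$. For the risk this follows from (A.2) below. For the standard error, (6) is a seminorm in $g$ bounded by $\{(h+m)\hat\Omega_1/T\}^{1/2}$.

**Remark 1.** Continuous shocks do not improve the rate. Suppose the shocks are i.i.d., symmetric and almost surely nonzero. Applying the constructions for Theorem 3 to their signs multiplies the unobserved part of $\bar\tau$ by $\mathbb E|W_1|$. Hence $R_{T,h}(P)\ge(1+o(1))(\mathbb E|W_1|)^2V_h/T$.

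**Remark 2.** The usual rate can be recovered by limiting interactions among shocks. With binary shocks, expand $g_t=\sum_S\hat g_t(S)\prod_{s\in S}W_s$. Then $\mathbb EM^2=\sum_S\{\sum_{t\in S}\hat g_t(S)\}^2$. If every $u_t$ is a polynomial of degree at most $p$, Cauchy–Schwarz gives $\mathbb EM^2\le(p+1)\sum_t\mathbb Eg_t^2$ at every horizon. This is the standard bound for a discrete divergence (see Privault, 2008). By Theorem 2, the data cannot confirm such a restriction.

## 7 Conclusion

Averaging over the other shocks and holding them at their historical values lead to different statistical problems. HAC inference is conservative in the first. In the second, the effective sample size is $T/(h+1)$, and at long horizons the worst-case variance in the leading cases is about $h/4$ times the HAC value. Formula (6) supplies the required correction from statistics that are already routinely computed.

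The exact constants are proved for fair binary shocks, additive disturbances and growing horizons. The sharp constant at a fixed positive horizon, and its form for other shock distributions, remain open.

## Appendix A Proofs

### A.1 Preliminary identities

Put $d_t=\mathbb E[g_t\mid W_{-t}]=\tau_t-b_t$ and $e_t=g_t-d_t$, so that $M=\sum_te_t$. Extend all sequences by zero outside $1,\dots,T$. For a sequence $x$, let $\bar x_j=m^{-1}\sum_{t=j}^{j+m-1}x_t$. Then

$$\sum_j\bar x_j=\sum_tx_t,\qquad\sum_j\bar x_j^2\le\sum_tx_t^2,\qquad\sum_j\bar g_j^2=T\hat\Omega_m/m .$$

The variable $\bar e_j$ depends only on shocks dated at most $j+h+m-1$, and $\mathbb E_{j-1}\bar e_j=0$. Terms whose indices are congruent modulo $h+m$ are therefore martingale differences. Cauchy–Schwarz across residue classes gives, for any set $I$ of indices exceeding $r$,

$$\mathbb E_r\Big(\sum_{j\in I}\bar e_j\Big)^2\le(h+m)\sum_{j\in I}\mathbb E_r\bar e_j^2 . \tag{A.1}$$

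The map $g\mapsto M$ is linear, and the case $m=1$ gives

$$\mathbb E[M]=\mathbb EM^2\le(h+1)\sum_t\mathbb Eg_t^2 , \tag{A.2}$$

where the left side is the expected quadratic variation.

Define $g_t^*=e_t-d_t$. Then $2e_t=g_t+g_t^*$ and $\mathbb E[g_t^{*2}\mid W_{-t}]=\mathbb E[g_t^2\mid W_{-t}]$. For binary shocks, $d_t=\{g_t(W)+g_t(W^{(t)})\}/2$, and hence

$$g_t^*=W_t\,u_t(W^{(t)}). \tag{A.3}$$

**Proof of Theorem 1.** For $\lambda\in[0,1]$, write $e_t=(1-\lambda)g_t+k_t$ with $k_t=\lambda e_t-(1-\lambda)d_t$. Since $\mathbb E\,e_td_t=0$,

$$\sum_t\mathbb Ek_t^2=\{\lambda^2(1-\rho)+(1-\lambda)^2\rho\}\,T\,\mathbb E\hat\Omega_1 .$$

By (A.1) and Minkowski's inequality,

$$\|M\|_2\le\sqrt{h+m}\,\Big\{\Big(\sum_t\mathbb Ek_t^2\Big)^{1/2}+(1-\lambda)\big(T\,\mathbb E\hat\Omega_m/m\big)^{1/2}\Big\}.$$

Taking $\lambda=\rho$ gives (2), and $\lambda=1/2$ gives (3). ∎

**Proof of Proposition 1.** Let $\eta_r'$ be the imaginary part of the expression in braces in (1). Under the joint law of $(\zeta,W)$, rotation invariance makes $\eta_r+\mathrm i\eta_r'$ i.i.d. and independent of $W$. Its two parts are uncorrelated, with mean zero and variance one.

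For an independent fair sign $W'$,

$$\mathbb E\big[W'e^{\mathrm i\kappa(W'-W_t)}\mid W_t\big]=\rho W_t+\mathrm i\sqrt{\rho(1-\rho)} .$$

Thus, for fixed $\zeta$ and $t\le r\le t+h$,

$$\mathbb E[W_t\eta_r\mid W_{-t}]=\rho W_t\eta_r-\sqrt{\rho(1-\rho)}\,\eta_r' . \tag{A.4}$$

It follows that

$$e_t=(1-\rho)W_t\sum_{r=t}^{t+h}\eta_r+\sqrt{\rho(1-\rho)}\sum_{r=t}^{t+h}\eta_r' .$$

Under the joint law, the $g_t$ are uncorrelated with variance $h+1$, and $\mathbb Ee_t^2=(1-\rho)(h+1)$. The long-run variance of $e_t$ is

$$(1-\rho)^2(h+1)+\rho(1-\rho)(h+1)^2=(h+1)(1-\rho)(1+h\rho).$$

For $t>h$, the design expectations of $g_t$, $g_tg_{t+l}$, $e_te_{t+l}$ and $e_t^4$ are stationary functions of finitely many $\zeta_r$. Their time averages converge almost surely to the joint expectations, by the ergodic theorem. For fixed $\zeta$, the $e_t$ are centered and $2h$-dependent with $\sum_t\mathbb Ee_t^4=O(T)$. The central limit theorem for finitely dependent variables completes the proof. ∎

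### A.2 The lower bound at every law

**Proof of Theorem 2.** The upper bound is (A.2) with $f_t=b_t=0$, averaged over $Q$.

*Construction.* Under $P$, each shock is independent of all earlier data. So $P$ can be generated recursively. Set $y_r=q_r(U_r)$, where $q_r$ is the conditional quantile function given $(W_{1:r},Y_{1:r-1})$ and the $U_r$ are independent uniforms. Generate the other coordinates of $Y_r$ from their conditional law, using further independent uniforms.

Partition $1,\dots,T$ into $N=\lceil T/(h+1)\rceil$ consecutive blocks $B_k$ of length at most $h+1$. Draw independent uniforms $Z_k(v)$ for all $k$ and $v\in\{\pm1\}^{B_k}$. For $t\in B_k$ and $v=w_{B_k}$, set

$$U_{t+h}(w)=\begin{cases}Z_k(v^{(t)}),&w_t=-1,\\ 1-Z_k(v^{(t)}),&w_t=+1.\end{cases}$$

All other uniforms are the same for every $w$. No date in $B_k$ exceeds $t+h$, so the environment is nonanticipating. For each fixed $w$ the vertices $v^{(t)}$ are distinct, so the $U_r(w)$ are independent uniforms. The data therefore have law $P$.

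*Conditional variance.* Put $Z_k^*=Z_k(W_{B_k})$. Let $\mathcal G$ be generated by $W$ and all the uniforms except the $Z_k^*$. Given $\mathcal G$, the $Z_k^*$ are independent uniforms. The data are $\mathcal G$-measurable.

Fix $t\in B_k$ and consider the path generated by $W^{(t)}$. Before date $t+h$, it uses only vertices at distance two from $W_{B_k}$ and at distance one from the realized vertices of earlier blocks. Its conditional quantile function $q^t$ for date $t+h$ is therefore $\mathcal G$-measurable, and

$$W_ty_{t+h}(W^{(t)})=\begin{cases}q^t(Z_k^*),&W_t=+1,\\-q^t(1-Z_k^*),&W_t=-1.\end{cases}$$

In both cases the conditional covariance with $Z_k^*$ is

$$\int_0^1q^t(v)(v-\tfrac12)\,dv=\Delta_t^*/4,$$

where $\Delta_t^*$ is the mean absolute difference of two independent draws with quantile function $q^t$. Since $W^{(t)}$ has the law of $W$, we have $\mathbb E\Delta_t^*=\Delta_{t+h}$.

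Now $2T\bar\tau=\sum_tW_ty_{t+h}(W)-\sum_tW_ty_{t+h}(W^{(t)})$, and $\operatorname{Var}Z_k^*=1/12$. Conditional independence across blocks and Cauchy–Schwarz give

$$\mathbb E\operatorname{Var}(\bar\tau\mid\mathcal G)\ge\frac{12}{4T^2}\sum_k\mathbb E\Big(\sum_{t\in B_k}\frac{\Delta_t^*}4\Big)^2\ge\frac{3\bar\Delta^2}{16N}.$$

The left side bounds the risk of every estimator from below. ∎

### A.3 The coupling constant

**Proof of Proposition 2.** Take an $(m+m')$-coupling and fix the last $m'$ coordinates of $w$. The first $m$ coordinates of $X$ then form an $m$-coupling, and the same holds with the roles reversed. Minkowski's inequality shows that $m\sqrt{K_m}$ is subadditive, so $K_m\to\inf_mK_m=K$.

*(i)* Minkowski's inequality also gives $K_m\le\sigma^2$. For the lower bound, let $A,A'$ be independent copies of $\xi_{1:m}$. Let $a_i$ be the sign of $A_i-A_i'$, with ties counted as $+1$. Let $\theta$ be independent and uniform on $[0,2\pi]$, and put

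$$\theta_w=\theta+\tfrac\pi4a^\top w,\qquad X(w)=\tfrac12(A+A')+\tfrac12\operatorname{sgn}(\cos\theta_w)(A-A').$$

The sign of $\cos\theta_w$ is fair and independent of $(A,A')$, so $X$ is an $m$-coupling. Also $\cos\theta_{w^{(i)}}=a_iw_i\sin\theta_w$. Therefore

$$\sum_iw_iX_i(w^{(i)})=\tfrac12\sum_iw_i(A_i+A_i')+\tfrac12\operatorname{sgn}(\sin\theta_w)\sum_i|A_i-A_i'| .$$

The two terms are orthogonal. Jensen's inequality applied to the second gives the bound.

*(ii)* Fix $w$ with $k$ positive coordinates. The sum in (4) has $k$ terms distributed as $\xi_1$ and $m-k$ distributed as $-\xi_1$. The comonotone coupling of these terms maximizes every pairwise product moment. Hence the second moment of the sum is at most

$$\int_0^1\{k\,q(v)-(m-k)\,q(1-v)\}^2dv .$$

Take independent uniforms $Z(w)$. Set $X_i(w)=q(Z(w^{(i)}))$ if $w_i=-1$, and $X_i(w)=q(1-Z(w^{(i)}))$ otherwise. This is an $m$-coupling, and it attains the bound at every $w$. Divide by $m^2$, average over $w$, and use $k/m\to1/2$.

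*(iii)* The functions $\chi_a(w)=\exp(\mathrm i\pi a^\top w/4)$, for $a\in\{\pm1\}^m$, are an orthonormal basis under the uniform law on $w$. They satisfy

$$w_i\,\chi_a(w^{(i)})=-\mathrm i\,a_i\,\chi_a(w).$$

Expand a coupling as $X(w)=\sum_ac_a\chi_a(w)$, with random $c_a\in\mathbb C^m$. Put $\Sigma_a=\operatorname{Re}\mathbb E\,c_ac_a^*\succeq0$. Parseval's identity gives $\sum_a\Sigma_a=\Sigma$ and

$$2^{-m}\sum_w\mathbb E\Big(\sum_iw_iX_i(w^{(i)})\Big)^2=\sum_a\mathbb E|a^\top c_a|^2=\sum_aa^\top\Sigma_aa .$$

This proves (5). The maximum exists by compactness.

Conversely, take feasible matrices $\Sigma_a$. Let $\zeta_a$ be independent complex vectors whose real and imaginary parts are independent $\mathcal N(0,\Sigma_a)$. Then $X(w)=\sum_a\operatorname{Re}\{\zeta_a\chi_a(w)\}$ is $\mathcal N(0,\Sigma)$ for each $w$. The variance of $\sum_iw_iX_i(w^{(i)})$ is $\sum_aa^\top\Sigma_aa$, which gives equality in the Gaussian case.

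*(iv)* Let $A\sim\mathcal N(0,\Sigma)$ and $\Sigma_a=\mathbb E[AA^\top\mathbf 1\{\operatorname{sgn}A=a\}]$. Then

$$m^2K_m\ge\mathbb E\Big(\sum_i|A_i|\Big)^2\ge2m^2\sigma^2/\pi .$$

Finally, $a^\top\Sigma_aa\le m\operatorname{tr}\Sigma_a$, with equality exactly when $\Sigma_a$ is a multiple of $aa^\top$. So $K_m=\sigma^2$ exactly when $\Sigma/\sigma^2$ is a convex combination of the matrices $aa^\top$. Since $K=\inf_mK_m$, the claim follows. ∎

### A.4 The minimax risk

**Proof of Theorem 3.** *Upper bound in case (S).* Fix $m$ and $Q\in\mathcal Q(P)$. For each shock path $w$, the sequence $u_t(w)$ has the law of $\xi_{t+h}$. This holds because every path has positive probability and $\xi$ is independent of $W$ under $P$.

Take a window $j,\dots,j+m-1$ inside $1,\dots,T$ and fix the shocks outside it. The residuals in the window, indexed by the shocks in the window, form an $m$-coupling. By (A.3), $\mathbb E_Q(\overline{g^*}_j)^2\le K_m$. The $g_t$ are uncorrelated under $P$, so $\mathbb E_Q\bar g_j^2=\sigma^2/m$. Each of the at most $2m$ boundary windows has $\mathbb E_Q\bar e_j^2\le\sigma^2$. Hence (A.1) gives

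$$\mathbb E_QM^2\le(h+m)\Big\{\frac T4\big(\sqrt{K_m}+\sigma/\sqrt m\big)^2+2m\sigma^2\Big\}.$$

Divide by $hT$, let $T\to\infty$, and then let $m\to\infty$.

*Upper bound in case (I).* Under $P$ the $g_t$ are uncorrelated with variance $\sum_{j\le h}\gamma_j^2\sim h\gamma_\infty^2$. Average (3) over $Q$ using Minkowski's inequality, and take $m=\lceil h^{2/3}\rceil$.

*Lower bound in case (I).* Replace $U_r$ by $\eta_r(w)$ from (1), with Gaussian $\zeta_r$ and $\kappa=\pi/4$. The data have law $P$ and are measurable with respect to $\mathcal G=\sigma(W,\eta)$. The $\eta_r'$ are independent standard normals, independent of $\mathcal G$. By (A.4),

$$\bar\tau-\mathbb E[\bar\tau\mid\mathcal G]=-\frac1{2T}\sum_{t=1}^T\sum_{r=t}^{t+h}\gamma_{t+h-r}\,\eta_r' .$$

This is Gaussian and independent of $\mathcal G$. Keeping the terms with $h<r\le T$ gives

$$R_{T,h}(P)\ge\operatorname{Var}(\bar\tau\mid\mathcal G)\ge\frac{T-h}{4T^2}\Big(\sum_{j=0}^h\gamma_j\Big)^2\sim\frac{V_h}T . \tag{A.5}$$

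*Lower bound in case (S).* Put $n=h+1$ and $N=\lfloor T/n\rfloor$. The argument has three steps.

Step 1: couple the innovations. Let $G_i(U_{1:i})=\mathbb E[\xi_i\mid U_{1:i}]$. By stationarity and martingale convergence,

$$\delta_n^2:=\frac1n\sum_{i\le n}\|\xi_i-G_i(U_{1:i})\|_2^2\to0 .$$

Choose an $n$-coupling $X$ within $1/n$ of the supremum in (4). Given $X$, draw for each $v\in\{\pm1\}^n$ a vector $U(v)$ from the conditional law of $U_{1:n}$ given $\xi_{1:n}=X(v)$. Each $U(v)$ then has the law of $U_{1:n}$. Replacing $X_i(v)$ by $G_i(U_{1:i}(v))$ changes the square root of the objective in (4) by at most $\delta_n$. The resulting objective $\tilde K_n$ thus tends to $K$.

Step 2: hide the counterfactuals. Take two independent copies of the family $U(\cdot)$. Use the first at vertices with an even number of positive coordinates and the second at the other vertices. The neighbors $v^{(i)}$ of a vertex all have the same parity, so $\tilde K_n$ is unchanged. Now $U(v)$ is independent of the values at its neighbors.

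Let $U^1,\dots,U^N$ be independent copies of this modified family, and let $B_k=\{(k-1)n+1,\dots,kn\}$. Define the innovation at date $(k-1)n+i+h$ to be $U_i^k(w_{B_k})$, for $1\le i\le n$. All other innovations are independent draws that do not depend on $w$. The earliest date that uses $w_{B_k}$ is $kn$, so the environment is nonanticipating. For each $w$ the innovations are i.i.d., so the data have law $P$.

Step 3: compute the conditional law. Let $\mathcal G$ be generated by $W$ and the realized innovations. Up to a $\mathcal G$-measurable term, $\bar\tau$ equals $-\frac n{2T}\sum_k\Lambda_k$, where

$$\Lambda_k=\frac1n\sum_{t\in B_k}W_t\,\xi_{t+h}(W^{(t)}).$$

Reversing a shock in $B_k$ leaves the innovations dated before $kn$ unchanged. So $\Lambda_k$ is a function of $\mathcal G$ and of the copy in block $k$ whose parity is opposite to that of $W_{B_k}$. Given $\mathcal G$, these unused copies are independent and have their original law. The $\Lambda_k$ are therefore conditionally independent.

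Define $\tilde\Lambda_k$ in the same way, with $\xi$ replaced by $G_i$ of the innovations in the block. Then

$$\mathbb E[\tilde\Lambda_k\mid\mathcal G]=0,\qquad\mathbb E\tilde\Lambda_k^2=\tilde K_n,\qquad\mathbb E\tilde\Lambda_k^4\le\mathbb E\xi_1^4,\qquad\|\Lambda_k-\tilde\Lambda_k\|_2\le\delta_n .$$

The pairs $(\Lambda_k,\tilde\Lambda_k)$ are also conditionally independent, so

$$\bar\tau-\mathbb E[\bar\tau\mid\mathcal G]=-\frac n{2T}\Big(\sum_{k\le N}\tilde\Lambda_k+r_T\Big),\qquad\mathbb Er_T^2\le N\delta_n^2 . \tag{A.6}$$

The second moment of (A.6) is $n^2N\{K+o(1)\}/(4T^2)$. This is asymptotic to $V_h/T$, because $K>0$ by Proposition 2(i). ∎

### A.5 Confidence intervals

The proof of Theorem 4 also covers a variant needed for Theorem 5. Let the shocks be binary, $m$ fixed and $c_T=1$. Call a bounded measurable function $\psi$ a *correction* if every map $x:\{\pm1\}^m\to\mathbb R^m$ satisfies

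$$\sum_w\Big(\frac1m\sum_iw_ix_i(w^{(i)})\Big)^2\le\sum_w\Big\{\frac{\|x(w)\|^2}m-\psi(w,x(w))\Big\}. \tag{A.7}$$

Put $\psi_j=\psi(W_{j:j+m-1},u_{j:j+m-1})$ for windows inside $1,\dots,T$, and $\psi_j=0$ otherwise. The variant replaces $\hat\Omega_1$ in (6) by $(\hat\Omega_1-T^{-1}\sum_j\psi_j)_+$. For (6) itself, take $\psi_j=0$.

Two facts from Hall and Heyde (1980, Theorems 2.10 and A.1) are used. Let $D_s$ be martingale differences, and let $C$ denote an absolute constant.

- *Burkholder's inequality.* $\mathbb E(\sum_sD_s^2)^2\le C\,\mathbb E(\sum_sD_s)^4$.
- *Skorokhod embedding.* On a suitable space, $\sum_sD_s=B(\sum_s\vartheta_s)$ for a Brownian motion $B$ and times $\vartheta_s\ge0$. The variables $\vartheta_s-D_s^2$ are martingale differences, and $\mathbb E\vartheta_s^2\le C\,\mathbb ED_s^4$.

**Proof of Theorem 4.** Rescale so that $c_T=1$. Put $n=h+m$ and $\phi_j=\overline{(g^2)}_j-\psi_j$.

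For $r<j$, we have $\mathbb E_r(\overline{g^*}_j)^2\le\mathbb E_r\phi_j$. Without a correction this follows from Jensen's inequality and $\mathbb E_rg_t^{*2}=\mathbb E_rg_t^2$. With one, it follows from (A.3) and (A.7) after conditioning on the shocks outside the window. Since $2\bar e_j=\bar g_j+\overline{g^*}_j$, (A.1) gives

$$\Big\{\mathbb E_r\Big(\sum_{j\in I}\bar e_j\Big)^2\Big\}^{1/2}\le\frac{\sqrt n}2\Big\{\Big(\mathbb E_r\sum_{j\in I}\phi_j\Big)^{1/2}+\Big(\mathbb E_r\sum_{j\in I}\bar g_j^2\Big)^{1/2}\Big\}. \tag{A.8}$$

Assumption 2 and Jensen's inequality give $\sum_j\mathbb E(\bar e_j^4+\bar g_j^4+\phi_j^2)=O(T)$.

*Step 1: the standard error dominates the quadratic variation.* Choose integers $\ell\to\infty$ with $\ell^3n/T\to0$, and put $L=\ell n$. Cut the indices $j\ge2-m$ into stretches $(r_k,r_k+L]$. Let $I_k$ be the $k$th stretch without its last $n$ indices. Define

$$M_k=\sum_{j\in I_k}\bar e_j,\qquad A_k=\sum_{j\in I_k}\phi_j,\qquad A_k'=\sum_{j\in I_k}\bar g_j^2 .$$

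These variables and $[M_k]$ are determined by date $r_{k+1}$. The martingale increments of $M_k$ lie within the $k$th stretch.

Only $o(T)$ indices up to $T$ are omitted. By Cauchy–Schwarz, they contribute $o(T)$ to $\sum_j\mathbb E(\bar e_j^2+\bar g_j^2+|\phi_j|)$. By (A.1), the expected quadratic variation of $M-\sum_kM_k$ is then $o(nT)$. As $[\,\cdot\,]^{1/2}$ is a seminorm,

$$[M]=\sum_k[M_k]+o_p(nT).$$

Burkholder's inequality gives $\sum_k\mathbb E\,[M_k]^2=O(L^3T)=o(n^2T^2)$. Similarly, $\sum_k\mathbb E(A_k^2+A_k'^2)=O(LT)=o(T^2)$. By orthogonality of martingale differences, we may replace each of $[M_k]$, $nA_k$ and $nA_k'$ by its $\mathbb E_{r_k}$ expectation, changing its sum over $k$ by $o_p(nT)$.

Now $\mathbb E_{r_k}[M_k]=\mathbb E_{r_k}M_k^2$. Apply (A.8) to each $I_k$ and Minkowski's inequality across $k$. The result is

$$[M]\le T^2\,\widehat{\mathrm{se}}^2+o_p(nT). \tag{A.9}$$

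*Step 2: embedding.* Let $D_s=\mathbb E_sM-\mathbb E_{s-1}M$. A sum of $n$ consecutive $D_s$ is a difference of two conditional expectations of a sum of at most $2n$ terms $e_t$. Applying Burkholder's inequality to each such group gives

$$\sum_s\mathbb ED_s^4=O(n^3T)=o(n^2T^2).$$

Embed the martingale for $\tilde M=M/\sqrt{(h+1)T}$. This gives a copy of $(\tilde M,[\tilde M])$ with $\tilde M=B(\vartheta)$ and $\vartheta=[\tilde M]+o_p(1)$. By (A.9), $[\tilde M]\le\hat s_T^2+o_p(1)$. Both $[\tilde M]$ and $\hat s_T$ are $O_p(1)$.

In case (a), pass to a subsequence with $v_T\to v$. Then $\tilde M\Rightarrow\mathcal N(0,v)$ and $\hat s_T\ge\sqrt v-o_p(1)$. This gives the claim if $v>0$. If $v=0$, coverage tends to one because $\hat s_T$ is bounded away from zero. The same argument applies to any larger standard error whose normalized value is bounded away from zero.

In case (b), pass to a subsequence with $s_T\to s>0$. Then $\vartheta\le s^2+o_p(1)$, so $|\tilde M|\le\sup_{v\le s^2}|B(v)|+o_p(1)$. Brownian scaling gives the claim. ∎

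**Proof of Theorem 5.** *Attainment.* In case (I), use (6) with the default bandwidth and add $\delta c_T\sqrt{h/T}$, where $\delta>0$. The resulting interval is honest by the proof of Theorem 4(a). Its expected length is at most $\{2z_{1-\alpha/2}+O(\delta)+o(1)\}\sqrt{V_h/T}$.

In case (S), we use transport duality (Kellerer, 1984). It applies to finitely many marginals on Euclidean spaces and a continuous cost $c\ge0$. The minimal expected cost over couplings equals the supremum of $\sum_w\mathbb E\psi_w$ over bounded measurable functions with $\sum_w\psi_w(x(w))\le c(x)$. Take

$$c(x)=\sum_w\Big\{\frac{\|x(w)\|^2}m-\Big(\frac1m\sum_iw_ix_i(w^{(i)})\Big)^2\Big\}.$$

This cost is nonnegative, by Cauchy–Schwarz and reindexing the vertices. Its minimum over $m$-couplings is $2^m(\sigma^2-K_m)$. So there is a correction with $\mathbb E_P\psi_j\ge\sigma^2-K_m-\delta$ on interior windows.

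Use the corrected standard error and add $\delta\sqrt{h/T}$. The interval is honest by the proof of Theorem 4(a). Under $P$, the process $(W_t,\xi_{t+h})$ is stationary and ergodic, and its law does not depend on $h$. By the $L^1$ ergodic theorem,

$$\limsup_T\sqrt{T/h}\ \mathbb E_P|C_T|\le z_{1-\alpha/2}\big\{\sqrt{K_m+\delta}+\sigma/\sqrt m+2\delta\big\}.$$

Take $m$ large and $\delta$ small.

*Lower bound.* Let $Q$ be the distribution constructed in the proof of Theorem 3. We first show that its environments satisfy Assumptions 2 and 3 with probability tending to one. Put $n=h+1$.

Under the joint law, $T^{-1}\sum_tg_t^4/c_T^4$ converges in $L^1$ to a constant. This follows from the ergodic theorem in case (S), and from Gaussianity and $h$-dependence in case (I).

Next consider $[M]$. In case (I), sums of $D_s^2$ over blocks of $n$ dates are independent when the blocks are more than a fixed number apart. Burkholder's inequality bounds their second moments by $O(n^4c_T^4)$. So $[M]/(nTc_T^2)$ has variance $O(n/T)$.

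In case (S), replace $\xi_{t+h}$ by its within-block approximation $G_i$, and by zero for $t>Nn$. By (A.2), this changes $[M]^{1/2}$ by $o(\sqrt{nT})$ in $L^2$. After the replacement, the quadratic variation is a sum of $N$ independent block terms with second moments $O(n^4)$. Thus, in both cases, $[M]/(nTc_T^2)-v_T\to_p0$ under the joint law, for some constants $v_T$.

By Markov's inequality, there are sets $\mathcal S_T$ of environments with $Q(\mathcal S_T)\to1$ such that every sequence drawn from them satisfies Assumptions 2 and 3. Apply honesty to a sequence whose coverage is nearly minimal on $\mathcal S_T$. This gives

$$\liminf_T\ \Pr\nolimits_Q(\bar\tau\in C_T)\ge1-\alpha .$$

It remains to bound this probability in terms of length. In case (I), $\bar\tau$ is Gaussian given $\mathcal G$, with variance at least $(1+o(1))V_h/T$ by (A.5).

In case (S), the variables $\mathbb E[\tilde\Lambda_k^2\mid\mathcal G]$ are functions of the $W_{B_k}$. They are i.i.d. with mean $\tilde K_n$ and bounded variance, so their average tends to $K$ in probability. The fourth-moment bound gives Lyapunov's condition in probability. By (A.6), the conditional distribution function of $(\bar\tau-\mathbb E[\bar\tau\mid\mathcal G])/\sqrt{V_h/T}$ converges uniformly, in probability, to the standard normal distribution function $\Phi$.

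The interval $C_T$ is $\mathcal G$-measurable, after adjoining any auxiliary randomization to $\mathcal G$. Among intervals of a given length, the centered one has the largest normal probability. In both cases, therefore,

$$1-\alpha-o(1)\le\mathbb E_P\Big[2\Phi\Big(\frac{|C_T|}{2\sqrt{V_h/T}}\Big)-1\Big]\le2\Phi\Big(\frac{\mathbb E_P|C_T|}{2\sqrt{V_h/T}}\Big)-1 ,$$

where the last step uses concavity of $\Phi$ on $[0,\infty)$. Inverting $\Phi$ proves the bound. ∎
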